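# Singular value thresholding is within a factor of three of minimax over every orthogonally invariant class

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m$-by-$n$ matrix $X$ is observed in white Gaussian noise and estimated by soft thresholding of the data singular values. Donoho and Gavish showed that, over matrices of bounded rank, the best guarantee for this procedure is asymptotically at most three times the best guarantee for any procedure.

We show that the rank assumption can be removed. Once $\max(m,n)$ exceeds an absolute constant, the factor $3$ holds over *every* class of matrices defined by a condition on the singular values. In particular it holds matrix by matrix: well-tuned soft thresholding has at most three times the risk of the best equivariant estimator that is told the singular values of $X$.

As $m,n\to\infty$ with $m/n\to\beta$, the best constant valid for all such classes tends to $2(1+\sqrt\beta/(1+\beta))$. A threshold chosen by Stein's unbiased risk estimate attains this constant for all matrices simultaneously, up to a small additive term. For soft thresholding of vectors, no finite constant has the corresponding property.

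## 1. Introduction

Let $Y=X+Z$, where $X$ is an unknown real $m$-by-$n$ matrix, $m\le n$, and $Z$ has i.i.d. $\mathcal N(0,1)$ entries. Given a singular value decomposition $Y=\sum_i y_i\mathbf u_i\mathbf v_i'$, *singular value soft thresholding* (SVST) returns
$$
\hat X_\lambda=\sum_{i=1}^m (y_i-\lambda)_+\,\mathbf u_i\mathbf v_i',\qquad 0\le\lambda\le\infty .
$$
This is least squares penalized by $\lambda$ times the nuclear norm. Its mean squared error (MSE) is $R_\lambda(X)=\mathbb E\|\hat X_\lambda-X\|_F^2$.

### 1.1. The minimaxity ratio

For a nonempty class of matrices $\mathbf X$, the best guarantees available from SVST and from arbitrary measurable estimators are
$$
\mathcal M(\mathbf X)=\inf_\lambda\sup_{X\in\mathbf X}R_\lambda(X),\qquad
\mathcal M^*(\mathbf X)=\inf_{\hat X}\sup_{X\in\mathbf X}\mathbb E\|\hat X-X\|_F^2 .
$$
Donoho and Gavish [7] evaluated $\mathcal M$ for the matrices of rank at most $r$. In the limit $m/n\to\beta$, $r/m\to\rho$, they bounded $\mathcal M/\mathcal M^*$ by
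$$
C(\beta)=2\Bigl(1+\frac{\sqrt\beta}{1+\beta}\Bigr)\le 3 .
$$
Their upper and lower bounds are both computed at an infinitely strong signal. They leave open whether SVST can be far less efficient when the signal has moderate strength, slowly decaying singular values or full rank.

Call $\mathbf X$ *invariant* if it is closed under $X\mapsto UXV'$ for all orthogonal $U,V$. We ask: **how large can $\mathcal M(\mathbf X)/\mathcal M^*(\mathbf X)$ be, as $\mathbf X$ ranges over all invariant classes?** We find that the asymptotic answer is exactly $C(\beta)$.

### 1.2. Motivations

Three lines of earlier work lead to this question.

**1.2.1. Signals that are not of low rank.** Schatten balls, weak Schatten balls and classes with prescribed spectral decay are all invariant. Candès and Plan [3] and Koltchinskii, Lounici and Tsybakov [11] bound the error of nuclear norm methods by a constant multiple of $\sum_i\min(x_i^2,n)$, where the $x_i$ are the singular values of $X$. This gives rates over such classes, but not sharp constants.

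When the rank and the rescaled singular values stay fixed as $n\to\infty$, exact formulas are available. Gavish and Donoho [10] use them to compare SVST with the best singular value shrinker under rank and nuclear norm constraints. Our bounds allow arbitrary spectra and arbitrary competitors.

**1.2.2. Comparison with an oracle.** The smallest invariant classes are the orbits $\{UXV'\}$, for which only the singular vectors are unknown. Denoising with such information leads to the rotationally invariant estimators of [2, 13, 15], whose asymptotic error is expressed through free convolution. It is natural to ask how much these methods can gain over one well-chosen threshold. We show that they gain at most a factor of three.

**1.2.3. Universal constants in decision theory.** Donoho, Liu and MacGibbon [8], building on work of Ibragimov and Hasminskii, showed that linear estimators are within a factor $1.25$ of minimax over compact, convex, orthosymmetric and quadratically convex sets. Our result is of the same kind, with invariance as the only hypothesis.

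The vector version of our result is false. The set $\{-A,A\}^n$ is invariant under permutations and sign changes. As $A\to\infty$ its minimax risk tends to $0$, while the best risk of soft thresholding tends to $n$. Matrices behave differently because their orbits are continuous: however strong a component is, its direction must still be estimated.

## 2. Results

### 2.1. A factor of three for every invariant class

Let $B(X)$ be the Bayes risk for the prior $UXV'$, with $U,V$ independent Haar orthogonal matrices. We call it the *oracle risk*. The posterior mean $F$ is bounded and *equivariant*, meaning that $F(UYV')=UF(Y)V'$. An equivariant estimator has constant risk on each orbit. Hence $B(X)$ is both the minimax risk of the orbit and the smallest risk at $X$ of any equivariant estimator.

**Theorem 1 (Near-minimaxity over all invariant classes).** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$, all $1\le m\le n$ and every invariant class $\mathbf X$,*
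$$
\mathcal M(\mathbf X)\le 3\,\mathcal M^*(\mathbf X).
$$
*In particular, $\inf_\lambda R_\lambda(X)\le 3B(X)$ for every $X$.*

Some restriction on size is necessary, as the example $\{-A,A\}$ with $m=n=1$ shows.

### 2.2. The sharp constant for each shape

**Theorem 2 (The largest minimaxity ratio).** *If $m\to\infty$ and $m/n\to\beta\in[0,1]$, then*
$$
\sup_{\mathbf X\ne\{0\}\ \mathrm{invariant}}\ \frac{\mathcal M(\mathbf X)}{\mathcal M^*(\mathbf X)}\longrightarrow C(\beta).
$$
*Any sequence of invariant classes whose ratio tends to $C(\beta)$ has $\mathcal M^*(\mathbf X)=o(n^2)$.*

Since $C(1)=3$, the constant in Theorem 1 cannot be lowered.

### 2.3. A finite-$n$ oracle inequality

Write $N=m+n$. The main tool is a direct comparison between SVST and the oracle.

**Theorem 3 (SVST against the oracle).** *Let $N\le\lambda^2<\infty$, $k>0$ and $\delta=N-2-2k>0$. If $B(X)\le k\delta\lambda^2/(\delta+\lambda^2)$, then*
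$$
R_\lambda(X)\le\Bigl(1+\frac{\lambda^2}{\delta}\Bigr)B(X)+R_\lambda(0)+\frac47k^2+3k .
$$

At the edge of the noise spectrum, $\lambda=\sqrt m+\sqrt n$, we have $1+\lambda^2/N=C(m/n)$.

### 2.4. Tuning from the data

Let $J=\lceil\log n\rceil$ and $\mathcal L=\{j(\sqrt m+\sqrt n)/J:0\le j\le J+1\}\cup\{\infty\}$. Let $\hat\lambda$ minimize $\|Y-\hat X_\lambda\|_F^2+2\operatorname{div}\hat X_\lambda$ over $\mathcal L$. Up to a constant, this criterion is Stein's unbiased risk estimate (SURE), for which [4, 7] give closed forms.

**Theorem 4 (One estimator for all matrices).** *As $n\to\infty$, uniformly in $m\le n$ and $X$,*
$$
\mathbb E\|\hat X_{\hat\lambda}-X\|_F^2\le\bigl(C(m/n)+o(1)\bigr)B(X)+n^{3/4}.
$$

For comparison, the oracle risk of a single strong component is about $m+n$.

### 2.5. Outline of this paper

Section 3 reduces the problem to one class for each level of risk. Section 4 bounds the oracle risk from below, and Section 5 proves Theorem 3. Sections 6 and 7 treat risks that are $o(n^2)$ and of order $n^2$, respectively. Section 8 proves Theorems 1 and 2, and Section 9 proves Theorem 4.

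## 3. Preliminaries

### 3.1. Notation

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\|\cdot\|$ for the operator norm and $\vee$ for maximum. Both $R_\lambda(X)$ and $B(X)$ depend only on singular values, so we take $X$ diagonal, with entries $x_1\ge\dots\ge x_m\ge0$. Put
$$
c=\frac{2\sqrt\beta}{1+\beta},\qquad\text{so that}\qquad C(\beta)=2+c .
$$

### 3.2. The residual is a projection

The residual $P_\lambda(Y)=Y-\hat X_\lambda$ is the Euclidean projection of $Y$ onto $\{Q:\|Q\|\le\lambda\}$. Thus
$$
\langle\hat X_\lambda,\;P_\lambda(Y)-Q\rangle\ge0\qquad\text{whenever }\|Q\|\le\lambda. \tag{3.1}
$$
It also follows that $Y\mapsto\hat X_\lambda$ is $1$-Lipschitz, and that its Jacobian is almost everywhere symmetric with eigenvalues in $[0,1]$.

### 3.3. One class for each level of risk

Define
$$
\Psi(b)=\inf_\lambda\ \sup_{X:\,B(X)\le b}R_\lambda(X).
$$
An invariant class contains the orbit of each of its members, so $B(X)\le\mathcal M^*(\mathbf X)$ for all $X\in\mathbf X$. Therefore
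$$
\mathcal M(\mathbf X)\le\Psi\bigl(\mathcal M^*(\mathbf X)\bigr). \tag{3.2}
$$
Also $0<\mathcal M^*(\mathbf X)\le mn$ unless $\mathbf X=\{0\}$.

By a *regular sequence* we mean a sequence of triples $(m,n,b)$ with
$$
n\to\infty,\qquad 0<b\le mn,\qquad m/n\to\beta,\qquad b/N^2\to b_* .
$$
It will suffice to bound $\Psi(b)/b$ along regular sequences.

## 4. A lower bound on the oracle risk

When the signal is rotated, the mean of an equivariant statistic rotates with it. The Cramér–Rao inequality then forces the statistic to fluctuate. Information inequalities of this type were used for principal subspaces by Wahl [16]. We apply the idea both to the oracle and to the residual of SVST.

**Lemma 1 (Information inequality along rotations).** *Let $F=F(Y)$ be bounded and equivariant. Then $W=\mathbb EF$ is diagonal, say with entries $w_i$. Put $x_j=w_j=0$ for $j>m$. For $i\le m$, $j\le n$ and $i\ne j$,*
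$$
(x_i^2+x_j^2)\,\mathbb EF_{ij}^2\ge w_i^2\vee w_j^2 .
$$

*Proof.* Changing the signs of row $i$ and column $i$ fixes $X$ and negates entry $(i,j)$. Hence $W_{ij}=0$.

Let $A=\mathbf e_i\mathbf e_j'-\mathbf e_j\mathbf e_i'$ be $n$-by-$n$. Equivariance gives $\mathbb EF(Xe^{tA}+Z)=We^{tA}$. Differentiating the Gaussian density at $t=0$ yields $\mathbb E[F_{ij}\langle Z,XA\rangle]=w_i$. Since $\|XA\|_F^2=x_i^2+x_j^2$, Cauchy–Schwarz gives the bound by $w_i^2$. For $j\le m$, rotation on the left gives the bound by $w_j^2$. $\square$

**Definition (Effective rank).** For $\tau>0$, let $k_\tau(X)=\sum_i\min(x_i^2/\tau^2,1)$. Given also $k>0$ with $\delta=N-2-2k>0$, put
$$
r=\#\{i:x_i>\tau\},\qquad d_i=\delta+(r-i)_+,\qquad B_i=\frac{d_i\,x_i^2}{d_i+(x_i^2\vee\tau^2)} .
$$

**Lemma 2 (Off-diagonal energy).** *Suppose $k_\tau(X)\le k$. Let $F$ be as in Lemma 1, and put $v_i=w_i^2/(x_i^2\vee\tau^2)$. For $i\le r$,*
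$$
\sum_{j=i+1}^n\mathbb EF_{ij}^2\ge\frac{d_iv_i}2,\qquad
V_i:=\sum_{j=i+1}^n\mathbb EF_{ij}^2+\sum_{j=i+1}^m\mathbb EF_{ji}^2\ge d_iv_i . \tag{4.1}
$$
*Moreover, $\sum_{i\ne j}\mathbb EF_{ij}^2\ge\sum_{i=1}^m d_iv_i$.*

*Proof.* For $r<j\le m$ put $g_j=1-x_j^2/\tau^2\in[0,1]$, so that $\sum_j g_j\ge m-k$. For any $i$ and any $j>m$, Lemma 1 gives $\mathbb EF_{ij}^2\ge v_i$.

Let $i\le r$ and $i<j\le m$. Both $\mathbb EF_{ij}^2$ and $\mathbb EF_{ji}^2$ are at least $v_ix_i^2/(x_i^2+x_j^2)$. This is at least $v_i/2$ if $j\le r$, and at least $g_jv_i$ if $j>r$. Set $\sigma_i=(r-i)/2+\sum_jg_j$. The column sum in (4.1) is then at least $\sigma_iv_i$, and the row sum is at least $(\sigma_i+n-m)v_i$. Since $2\sigma_i+n-m\ge d_i$, this proves (4.1).

Now let $r<i,j\le m$ with $i\ne j$. The inequality $u(2-u)\le1$, at $u=(x_i^2+x_j^2)/\tau^2$, together with Lemma 1 gives
$$
\mathbb EF_{ij}^2\ge(g_i+g_j)(v_i\vee v_j)\ge g_jv_i+g_iv_j .
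$$
Sum over the off-diagonal entries outside the first $r$ rows and columns. The coefficient of $v_i$ is at least $n-m+2\sum_{j\ne i}g_j\ge\delta$. Adding (4.1) finishes the proof. $\square$

**Lemma 3 (The oracle risk controls the effective rank).** *If $B(X)\le k\delta\tau^2/(\delta+\tau^2)$, then*
$$
k_\tau(X)\le k\qquad\text{and}\qquad B(X)\ge\sum_{i=1}^mB_i .
$$

*Proof.* Suppose first only that $k_\tau(X)\le k$. Apply Lemma 2 to the posterior mean and minimize over each $w_i$:
$$
B(X)\ge\sum_i\bigl[(x_i-w_i)^2+d_iv_i\bigr]\ge\sum_iB_i\ge k_\tau(X)\frac{\delta\tau^2}{\delta+\tau^2}. \tag{4.2}
$$
If instead $k_\tau(X)>k$, then $k_{\tau'}(X)=k$ for some $\tau'>\tau$, by continuity. Applying (4.2) at $\tau'$ contradicts the hypothesis. $\square$

## 5. The MSE of SVST at a given oracle risk

We start by comparing the residual with a subgradient of the penalty, as in Oymak and Hassibi [12]. Two terms that are usually discarded in that comparison are kept here, and bounded by Lemma 2.

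*Proof of Theorem 3.* Use the notation of Section 4 with $\tau=\lambda$. By Lemma 3, $r\le k_\lambda(X)\le k$. Hence $d_i\le N\le\lambda^2$.

Write $P=P_\lambda(Y)$, and let $w_i,v_i,V_i$ be as in Lemmas 1 and 2 for $F=P$. Let $Z_{22}$ be $Z$ with its first $r$ rows and columns removed, and set $Q=\lambda I_r\oplus P_\lambda(Z_{22})$. Expand $Z-Q=(\hat X_\lambda-X)+(P-Q)$ and use (3.1):
$$
\|\hat X_\lambda-X\|_F^2\le\|Z-Q\|_F^2-\|P-Q\|_F^2+2\langle X,P-Q\rangle .
$$
By interlacing of singular values,
$$
\mathbb E\|Z-Q\|_F^2\le r(N-r)+r\lambda^2+R_\lambda(0).
$$
Since $\mathbb EP_\lambda(Z_{22})=0$, we also have $\mathbb E\|P-Q\|_F^2\ge\sum_{i\le r}V_i+\sum_{i>r}w_i^2$. Using $2x_iw_i-w_i^2\le x_i^2$ for $i>r$, we obtain
$$
R_\lambda(X)\le R_\lambda(0)+\sum_{i>r}x_i^2+\sum_{i\le r}\bigl(N-2i+1+\lambda^2-\gamma_i\bigr),
\qquad \gamma_i=V_i+2x_i(\lambda-w_i). \tag{5.1}
$$
For $i>r$ we have exactly $x_i^2=(1+\lambda^2/\delta)B_i$.

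Fix $i\le r$, and drop the index from $x,d,w,v,\gamma$. Each row of $P$ has norm at most $\lambda$, so (4.1) gives $x^2v+dv/2\le\lambda^2$. Also $2\lambda(\lambda-w)\ge\lambda^2-w^2$. Therefore
$$
\gamma\ge dv+\frac x\lambda(\lambda^2-x^2v).
$$
The right-hand side is nonincreasing in $v$, because $x^3/\lambda\ge\lambda^2\ge d$. Substituting the largest possible $v$,
$$
\gamma\ge\frac{d\lambda(2\lambda+x)}{2x^2+d}\ge\frac{d(d+\lambda^2)}{d+x^2}.
$$
After clearing denominators, the last inequality reads
$$
d(\lambda^2-d)+x\bigl[\lambda(d+x^2)-2dx\bigr]\ge0,
$$
which holds since $\lambda\ge\sqrt d$. Consequently
$$
d+\lambda^2-\gamma\le\Bigl(1+\frac{\lambda^2}d\Bigr)B_i
=\Bigl(1+\frac{\lambda^2}\delta\Bigr)B_i-(r-i)\frac{\lambda^2}{\delta}\frac{x^2}{d+x^2}
\le\Bigl(1+\frac{\lambda^2}\delta\Bigr)B_i-\frac{r-i}2 .
$$

Now $N-2i+1-d_i=2(k-r)+(r-i)+3$. Thus (5.1) exceeds $R_\lambda(0)+(1+\lambda^2/\delta)\sum_iB_i$ by at most
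$$
\sum_{i\le r}\Bigl[2(k-r)+\frac{r-i}2+3\Bigr]\le2kr-\frac74r^2+3k\le\frac47k^2+3k .
$$
Finally, $\sum_iB_i\le B(X)$ by Lemma 3. $\square$

To apply Theorem 3 we need to bound $R_\lambda(0)$.

**Lemma 4 (The risk at zero).**

1. *If $\lambda=\sqrt m+\sqrt n+t$ with $t\ge0$, then $R_\lambda(0)\le2me^{-t^2/2}$.*
2. *If $m/n\to1$ and $\lambda=\sqrt m+\sqrt n-2t$ with $1/2\le t=o(\sqrt n)$, then $R_\lambda(0)\le(16+o(1))t^3\sqrt n$.*
3. *If $m/n\to\beta>0$ and $\lambda^2=(1+c-\varepsilon)N$ with $0<\varepsilon\le c$, then $\lim R_\lambda(0)/N^2\le\varepsilon^2/128$.*

*Proof.* (1) We have $R_\lambda(0)\le m\,\mathbb E(\|Z\|-\lambda)_+^2$. Integrate the bound $\mathbb P(\|Z\|>\sqrt m+\sqrt n+u)\le e^{-u^2/2}$ from [6].

(2) The singular values of $Z$ are distributed as those of a bidiagonal matrix with diagonal $\chi_n,\dots,\chi_{n-m+1}$ and subdiagonal $\chi_{m-1},\dots,\chi_1$ [14]. Capping the diagonal at $\sqrt n-t$ and the subdiagonal at $\sqrt m-t$ produces a matrix of norm at most $\lambda$. By Section 3.2,
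$$
R_\lambda(0)\le S_n+S_m,\qquad S_p=\sum_{j=1}^p\mathbb E(\chi_j-\sqrt p+t)_+^2 .
$$
Put $a=\sqrt p-t$ and $\theta=1/(2t\sqrt p)$. Use $(\chi-a)_+\le(\chi^2-a^2)_+/(2a)$ and $u_+^2\le4\theta^{-2}e^{\theta u-2}$ to get
$$
S_p\le\frac{e^{-2-\theta a^2}}{a^2\theta^2}\sum_{j=1}^p(1-2\theta)^{-j/2}
\le\frac1{a^2\theta^3}\exp\Bigl(-2+\theta(p-a^2)+\frac{p\theta^2}{1-2\theta}\Bigr).
$$
Both $\theta(p-a^2)$ and $p\theta^2$ are at most $1$, and $\theta\to0$. Hence $S_p\le(8+o(1))t^3\sqrt p$.

(3) Put $\theta=1-\varepsilon/c$, and write the eigenvalues of $ZZ'$ as $N(1+cu)$. The Marčenko–Pastur law gives
$$
\lim\frac{R_\lambda(0)}{N^2}=\frac{c^2}{2\pi}\int_\theta^1\Bigl(1-\sqrt{\frac{1+c\theta}{1+cu}}\Bigr)^2\sqrt{1-u^2}\,du
\le\frac{c^4}{8\pi}\int_\theta^1(u-\theta)^2\sqrt{1-u^2}\,du .
$$
Substituting $u=\theta+(1-\theta)v\ge v$ bounds the last integral by $(1-\theta)^3\pi/16$. The limit is therefore at most $c\varepsilon^3/128\le\varepsilon^2/128$. $\square$

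## 6. Classes of small minimax risk

**Lemma 5.** *Along a regular sequence with $b_*=0$, we have $\limsup\Psi(b)/b\le C(\beta)$. If also $\beta=1$, then $\Psi(b)\le3b$ eventually.*

*Proof.* We first treat very small $b$. Take $k=1$, $\delta=N-4$ and $\tau^2=\vartheta\delta$, with $\vartheta\in\{1,2\}$. If $B(X)\le\vartheta\delta/(1+\vartheta)$, then Lemma 3 applies, and $B_1\le B(X)$ forces $x_1\le\tau$. Hence
$$
R_\infty(X)=\|X\|_F^2=(1+\vartheta)\sum_iB_i\le(1+\vartheta)B(X).
$$
Since $C(\beta)\ge2$, we may assume $b>(N-4)/2$ for the first assertion and $b>2(N-4)/3$ for the second.

Put $\nu=b/N$ and $k=3\nu$. Then $\nu$ is bounded away from $0$, $\nu=o(N)$ and $\delta\sim N$. Eventually $k\delta\lambda^2/(\delta+\lambda^2)\ge k\delta/2\ge b$ for every $\lambda^2\ge N$. For $N\le\lambda^2\le3N$, Theorem 3 thus gives
$$
\sup_{B(X)\le b}R_\lambda(X)\le\nu(N+\lambda^2)+R_\lambda(0)+O(\nu^2). \tag{6.1}
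$$
Take $\lambda=\sqrt m+\sqrt n+t$, with any $t\to\infty$ such that $t=o(\sqrt n)$. By Lemma 4(1), the right-hand side is $(C(\beta)+o(1))b$.

For the second assertion, eventually $\nu\ge5/8$. Take $t=\sqrt{2\nu/5}\ge1/2$ and $\lambda=\sqrt m+\sqrt n-2t$. Then $\lambda^2\le2N-(8-o(1))t\sqrt n$ and $\nu^2=o(\nu t\sqrt n)$. By Lemma 4(2), the right-hand side of (6.1) is at most
$$
3b-\Bigl(8-\frac{32}5-o(1)\Bigr)\nu t\sqrt n,
$$
which is eventually less than $3b$. $\square$

## 7. Classes of large minimax risk

When $b$ exceeds $mn/C(\beta)$, the unprocessed data are already good enough. Theorem 3 covers most, but not all, of the range below that level. For the remaining interval we use a small threshold, and compare SVST with subtracting $\lambda$ from every singular value. Let
$$
O(Y)=\sum_i\mathbf u_i\mathbf v_i',\qquad \mathcal D(X)=\mathbb E\langle Z,O(Y)\rangle .
$$

**Lemma 6 (Thresholding improves on shifting).** *For all $X$ and finite $\lambda$,*
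$$
R_\lambda(X)\le mn-2\lambda\mathcal D(X)+m\lambda^2 .
$$

*Proof.* The right-hand side is the risk of $Y-\lambda O(Y)=\hat X_\lambda-T$, where $T=\sum_i(\lambda-y_i)_+\mathbf u_i\mathbf v_i'$. Since $\langle\hat X_\lambda,T\rangle=0$, it suffices to show that $\mathbb E\langle X,T\rangle\ge0$.

Put $a_i=\mathbf u_i'X\mathbf v_i$. The law of $Y$ has density proportional to $\exp(\sum_jy_ja_j)$ with respect to the law of pure noise. The latter is invariant under $\mathbf u_i\mapsto-\mathbf u_i$. Hence $\mathbb E[(\lambda-y_i)_+a_i]$ is a positive multiple of the pure-noise expectation of
$$
(\lambda-y_i)_+\,a_i\sinh(y_ia_i)\exp\Bigl(\sum_{j\ne i}y_ja_j\Bigr)\ge0 .\qquad\square
$$

Define $\ell(u)=u^2/(1+(u^2\vee2))$, with $\ell(\infty)=1$.

**Lemma 7 (A lower bound on $\mathcal D$).** *Let $m/n\to\beta>0$ and $0<a\le16/19$. If a sequence of signals satisfies*
$$
\limsup\frac1m\sum_i\ell(x_i/\sqrt n)\le1-a,
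$$
*then $\liminf\mathcal D(X)/(m\sqrt n)\ge\frac34a^2$.*

*Proof.* Passing to a subsequence, assume that the empirical law of the $x_i/\sqrt n$ converges to a probability measure $\mu$ on $[0,\infty]$. Then $\int(1-\ell)\,d\mu\ge a$.

*Step 1: the limiting spectrum.* Suppose first that $\mu(\{\infty\})=0$. The theorem of Dozier and Silverstein [9], evaluated on the negative real axis, states that for $s>0$
$$
G_n(s)=\frac1m\sum_i\frac1{s^2+y_i^2/n}
$$
converges almost surely to a continuous deterministic function $G(s)$ satisfying
$$
G=\phi\int\frac{d\mu(u)}{\omega^2+u^2},\qquad\phi=1+\beta G,\qquad\omega^2=s^2\phi^2+(1-\beta)\phi . \tag{7.1}
$$

This remains true when $\mu$ has mass at infinity. To see this, cap the $x_i$ at $M\sqrt n$. Let $H(A)=n^{-1/2}\begin{pmatrix}0&A\\A'&0\end{pmatrix}$. Let $\Gamma,\Gamma_0$ be the resolvents of $H(Y),H(X)$ at $\mathrm is$, and let $\Gamma^M,\Gamma_0^M$ be their capped versions. The resolvent identity gives
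$$
\Gamma-\Gamma^M=(I-\Gamma H(Z))(\Gamma_0-\Gamma_0^M)(I-H(Z)\Gamma^M),\qquad\|\Gamma_0-\Gamma_0^M\|\le2/M .
$$
Since $\operatorname{Im}\operatorname{tr}\Gamma=2smG_n(s)+(n-m)/s$, capping changes $G_n(s)$ asymptotically by $O(1/M)$, locally uniformly in $s>0$. Now let $M\to\infty$ in (7.1).

*Step 2: an integral bound.* The matrix $O(Y)$ is the gradient of the nuclear norm. By convexity, the distributional Laplacian of that norm is a nonnegative measure. On matrices of full rank it is given by the divergence formula for spectral maps [4]. Gaussian integration by parts therefore yields
$$
\mathcal D(X)\ge\mathbb E\Bigl[(n-m)\sum_i\frac1{y_i}+\sum_{i\ne j}\frac1{y_i+y_j}\Bigr].
$$
Insert the identities
$$
\frac1y=\frac2\pi\int_0^\infty\frac{ds}{s^2+y^2},\qquad
\frac1{y+y'}=\frac2\pi\int_0^\infty\frac{s^2\,ds}{(s^2+y^2)(s^2+y'^2)} .
$$
Rescaling $s$ and applying Fatou's lemma gives
$$
\liminf\frac{\mathcal D(X)}{m\sqrt n}\ge\frac2\pi\int_0^\infty q\,ds,\qquad q=G\,(1-\beta+\beta s^2G). \tag{7.2}
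$$

*Step 3: a change of variable.* Define
$$
h(\omega)=\int\frac{\omega^2}{\omega^2+u^2}\,d\mu(u),\qquad\tilde h=1-\beta+\beta h .
$$
These functions are smooth and nondecreasing, with $0<h\le\tilde h\le1$. By (7.1), $1/\phi=1-\beta h/\omega^2$, and
$$
q=\frac{h\tilde h}{\omega^2},\qquad
s^2=\frac{(\omega^2-\beta h)(\omega^2-\tilde h)}{\omega^2}
=\bigl(\omega-\sqrt{\beta q}\bigr)^2-\Bigl(\sqrt{\tilde h}-\sqrt{\beta h}\Bigr)^2 . \tag{7.3}
$$
In particular, $\omega^2>\tilde h\ge\beta h$.

By (7.3), the continuous map $s\mapsto\omega$ is injective. Since $\omega\ge s$, it increases onto an interval $(\omega_0,\infty)$. If $\omega_0>0$, letting $s\to0$ gives $\omega_0^2=\tilde h(\omega_0)\le1$ and $q(\omega_0)=h(\omega_0)$.

Put $\tilde s=\omega-\sqrt{\beta q}$, so that $\tilde s\ge s$. The quantity
$$
\sqrt{\tilde h}-\sqrt{\beta h}=\frac{1-\beta}{\sqrt{\tilde h}+\sqrt{\beta h}}
$$
is nonincreasing in $\omega$. Differentiating (7.3) in $\omega$ therefore gives $ss'\ge\tilde s\tilde s'$. As $s'\ge0$, it follows that $s'\ge\tilde s'$. Integrating $q\tilde s'$,
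$$
\int_0^\infty q\,ds\ge\int_{\omega_0}^\infty q\,d\omega+\frac{\sqrt\beta}3h(\omega_0)^{3/2},
$$
where the last term is omitted if $\omega_0=0$.

For $\omega\le1$ we have $\tilde h\ge h\ge\omega^2h(1)$. So the integral over $(\omega_0,1)$ and the last term add up to at least
$$
\frac{1-\omega_0^3}3h(1)^2+\frac{\sqrt\beta\,\omega_0^3}3h(1)^{3/2}\ge\frac\beta3h(1)^2 .
$$
On $(1,\infty)$, apply Jensen's inequality to the probability measure $d\omega/\omega^2$. We obtain
$$
\int_0^\infty q\,ds\ge(1-\beta)\bar h+\beta\bar h^2+\frac\beta3h(1)^2,\qquad
\bar h=\int_1^\infty\frac{h}{\omega^2}\,d\omega=\int\frac{\arctan u}u\,d\mu(u).
$$

*Step 4: use of the hypothesis.* For all $u$,
$$
\frac{\arctan u}u\ge\Bigl(1-\frac{u^2}3\Bigr)\vee\frac1{1+u^2}=1-\ell(u),\qquad
\frac1{1+u^2}\ge\frac34\bigl(1-\ell(u)\bigr).
$$
The second inequality follows from $(1+u^2)(3-u^2)\le4$. Thus $\bar h\ge a$ and $h(1)\ge3a/4$. Since $a\le16/19$,
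$$
\int_0^\infty q\,ds\ge(1-\beta)a+\frac{19}{16}\beta a^2\ge\frac{19}{16}a^2 .
$$
The lemma follows from (7.2), because $19/(8\pi)>3/4$. $\square$

**Lemma 8.** *Along a regular sequence with $b_*>0$, we have $\limsup\Psi(b)/b<C(\beta)$.*

*Proof.* Here $\beta>0$. Put $\bar b=\lim b/(mn)=4b_*/c^2$. If $C(\beta)\bar b>1$, take $\lambda=0$, whose risk is $mn$. Otherwise there are two cases.

*Case 1: $c\bar b<15/52$, that is, $b_*<15c/208$.* For $0\le\varepsilon\le c$ define
$$
\kappa=\frac{3\varepsilon}{16},\qquad\Lambda=1+c-\varepsilon,\qquad D=1-2\kappa,\qquad f(\varepsilon)=\frac{\kappa D\Lambda}{D+\Lambda}.
$$
Then $f(0)=0$ and
$$
f(c)=\frac{3c}{16}\cdot\frac{8-3c}{16-3c}\ge\frac{15c}{208}.
$$
Given $b'\in(b_*,15c/208)$, choose $\varepsilon$ with $f(\varepsilon)=b'$. Note that $\varepsilon\ge b'>b_*$.

Theorem 3, with $k=\kappa N$ and $\lambda^2=\Lambda N$, eventually applies to every $X$ with $B(X)\le b$. By Lemma 4(3),
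$$
\limsup\frac{\Psi(b)}{N^2}\le\Bigl(1+\frac\Lambda D\Bigr)b'+\frac{\varepsilon^2}{128}+\frac47\kappa^2
=\Bigl(1+\frac\Lambda D\Bigr)b'+\frac{25}7\cdot\frac{\varepsilon^2}{128}.
$$
We have $(1-3c/8)\Lambda-D=(c-\varepsilon)(5-3c)/8\ge0$, so $\Lambda/(D+\Lambda)\ge8/(16-3c)$. Hence
$$
\Bigl(C(\beta)-1-\frac\Lambda D\Bigr)b'
=\frac{3(5-3c)\Lambda}{D+\Lambda}\cdot\frac{\varepsilon^2}{128}
\ge\frac{24(5-3c)}{16-3c}\cdot\frac{\varepsilon^2}{128}
\ge\frac{48}{13}\cdot\frac{\varepsilon^2}{128}.
$$
Since $48/13-25/7=11/91$, letting $b'\downarrow b_*$ gives
$$
\limsup\frac{\Psi(b)}{N^2}\le C(\beta)b_*-\frac{11}{91}\cdot\frac{b_*^2}{128}.
$$

*Case 2: $c\bar b\ge15/52$.* Since $(2+c)\bar b\le1$, we have $15/52\le\bar b\le37/104<5/14$.

Apply Lemma 3 with $k=m/2$, $\delta=n-2$ and $\tau^2=\vartheta n$. Take $\vartheta=2$ if $\bar b<1/3$, and $\vartheta=5/2$ otherwise. The bound in the hypothesis of that lemma is asymptotic to $mn/3$ and $5mn/14$, respectively. So eventually every $X$ with $B(X)\le b$ satisfies
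$$
b\ge(n-2)\sum_i\frac{x_i^2}{n+(x_i^2\vee\vartheta n)}\ge\frac{3(n-2)}{1+\vartheta}\sum_i\ell(x_i/\sqrt n).
$$
Lemma 7 therefore applies to every sequence of such matrices, with
$$
a=1-\bar b\quad\text{if }\bar b<1/3,\qquad a=7/12\quad\text{otherwise}.
$$
Lemma 6, with $\lambda=\frac34a^2\sqrt n$, gives
$$
\limsup\frac{\Psi(b)}{mn}\le1-\frac9{16}a^4 .
$$
Since $C(\beta)\bar b\ge2\bar b+15/52$, it remains to check that
$$
\frac9{16}a^4+2\bar b>\frac{37}{52}.
$$
For $a=1-\bar b$, the left-hand side increases in $\bar b\ge1/4$. At $\bar b=15/52$ we have $a^2>1/2$, and $9/64+30/52>37/52$. For $a=7/12$ we have $a^2>1/3$ and $\bar b\ge1/3$, and $1/16+2/3>37/52$. $\square$

## 8. The largest minimaxity ratio

*Proof of Theorem 1.* The class $\{0\}$ is trivial. If the theorem were false, (3.2) and compactness would produce a regular sequence with $\Psi(b)>3b$ throughout. Lemma 8 rules out $b_*>0$. The first part of Lemma 5 rules out $b_*=0$ with $\beta<1$, since then $C(\beta)<3$. Its second part rules out $b_*=0$ with $\beta=1$. The assertion about a single matrix follows by taking $\mathbf X$ to be its orbit. $\square$

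*Proof of Theorem 2.* The upper bound follows in the same way from Lemmas 5 and 8. The last assertion follows from the strict inequality in Lemma 8.

For the lower bound we use the strong signals of [7]. Fix $m,n$ and let $X=x\mathbf e_1\mathbf e_1'$. The error of the best rank-one approximation of $Y$ has Frobenius norm at most $2\|Z\|_F$. As $x\to\infty$, first-order perturbation shows that this error tends to the matrix formed by the first row and column of $Z$. The risk therefore tends to $N-1$. So for $x_0$ large enough, the class $\mathbf X$ of rank-one matrices of norm at least $x_0$ has $\mathcal M^*(\mathbf X)\le N$.

On the other hand, [7, Lemma 5] states, in our units, that
$$
\lim_{x\to\infty}R_\lambda(X)=N-1+\lambda^2+\mathbb E\sum_i(z_i-\lambda)_+^2,
$$
where the $z_i$ are the singular values of an $(m-1)$-by-$(n-1)$ standard Gaussian matrix.

Fix $\varepsilon\in(0,1)$. If $\lambda\le(1-\varepsilon)(\sqrt m+\sqrt n)$, the last term is eventually at least a fixed positive multiple of $mn$. This follows from the Marčenko–Pastur law if $\beta>0$, and from $\min_iz_i/\sqrt n\to1$ if $\beta=0$. Since $mn/N\to\infty$, we conclude that
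$$
\liminf\frac{\mathcal M(\mathbf X)}N\ge1+(1-\varepsilon)^2(1+c).
$$
Let $\varepsilon\to0$. $\square$

## 9. Tuning by SURE

The selection step below follows the approach of Bellec and Zhang [1]. We use their second-order Stein formula [1, Theorem 2.1]: for Lipschitz $f$,
$$
\mathbb E\bigl(\langle Z,f(Z)\rangle-\operatorname{div}f\bigr)^2=\mathbb E\|f\|_F^2+\mathbb E\operatorname{tr}\bigl((\nabla f)^2\bigr).
$$

*Proof of Theorem 4.* We first claim that, uniformly in $m$ and $X$,
$$
R_*:=\min_{\lambda\in\mathcal L}R_\lambda(X)\le\bigl(C(m/n)+o(1)\bigr)B(X). \tag{9.1}
$$
The case $X=0$ is trivial, so it suffices to consider regular sequences with $b=B(X)$. If $b_*=0$, the proof of the first part of Lemma 5 works with either $\lambda=\infty$ or the largest finite point of $\mathcal L$. If $b_*>0$, the thresholds used in Lemma 8 lie within $o(\sqrt n)$ of $\mathcal L$. Rounding them changes the risk by $o(N^2)$, because $\|\hat X_\lambda-\hat X_{\lambda'}\|_F\le\sqrt m\,|\lambda-\lambda'|$. This proves (9.1).

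Write $R_\lambda=R_\lambda(X)$, $K=|\mathcal L|$ and
$$
L_\lambda=\|\hat X_\lambda-X\|_F^2,\qquad
\xi_\lambda=\langle Z,\hat X_\lambda-X\rangle-\operatorname{div}\hat X_\lambda,\qquad A=\mathbb EL_{\hat\lambda}.
$$
The criterion minimized by $\hat\lambda$ equals $\|Z\|_F^2+L_\lambda-2\xi_\lambda$, and $\mathbb E\xi_\lambda=0$. Hence $A\le R_*+2\,\mathbb E\xi_{\hat\lambda}$. By the second-order formula and Section 3.2,
$$
\mathbb E\xi_\lambda^2\le R_\lambda+\mathbb E\operatorname{div}\hat X_\lambda
=R_\lambda+\mathbb E\langle Z,\hat X_\lambda-X\rangle
\le R_\lambda+n\sqrt{R_\lambda}=:\sigma_\lambda^2 .
$$
Cauchy–Schwarz now gives $\mathbb E\xi_{\hat\lambda}\le(K\,\mathbb E\sigma_{\hat\lambda}^2)^{1/2}$.

The function $\sqrt{L_\lambda}$ is $1$-Lipschitz in $Z$, so its variance is at most $1$. It follows that $\mathbb E(\sqrt{L_\lambda}-\sqrt{R_\lambda})^2\le2$, and hence that $\mathbb ER_{\hat\lambda}\le2A+4K$. Therefore
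$$
A\le R_*+2\sqrt K\bigl(2A+4K+n\sqrt{2A+4K}\bigr)^{1/2}.
$$
If $A\ge n^{3/4}$, the last term is $O(n^{-1/16}\sqrt{\log n})\,A$, so $A\le(1+o(1))R_*$. Together with (9.1), this proves the theorem. $\square$

## 10. Discussion

We close with three remarks.

- *Source of the constant.* A strong component costs any estimator about $m+n$, the price of finding its singular vectors. SVST also pays the squared bias $(\sqrt m+\sqrt n)^2$. This is the calculation behind $C(\beta)$ in [7]. Theorem 2 says that, asymptotically, no other spectrum or family of spectra is worse.

- *Dependence on the symmetry group.* The argument uses independent rotations on the two sides of $X$. For symmetric matrices under conjugation, the class $\{I\}$ is invariant and has minimax risk zero, so no bound of this generality is possible.

- *Small matrices.* Theorem 3 is explicit at every size. Theorem 1 also uses limiting spectra, so our proof gives no numerical value for $n_0$. Its smallest value remains open.
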